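# On the cost of quasi-perfect adaptive sampling

Claude

*Autonomous unpublished manuscript*

**Abstract**

A sampler is quasi-perfect if its output can be coupled so as to coincide, from some finite time on, with an i.i.d. sequence from the target. Andrieu and Atchadé (2005) obtain this property by spending order $\log n$ steps of an adaptive MCMC algorithm on the $n$-th output. We ask how many steps are really needed. For kernels with densities, order $\log\log n$ steps suffice if the output is shuffled in blocks, even though the adaptation never stops and need not converge. We find the critical number of steps, constant included, in terms of the step size and the speed of convergence of the adaptation. We also prove that no rule for subsampling a trajectory, data-dependent or not, improves on this order for all such kernels. For the adaptive Metropolis algorithm, repeated values bring back the order $\log n$, but the optimal constant is set by the largest rejection probability and not by the spectral gap.

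Key words: Adaptive MCMC, Exact coupling, Metropolis algorithm, Quasi-perfect sampling, Random permutation, Thinning.

MSC Numbers: 60J22, 65C40, 60G09

## 1 Introduction

Markov chain Monte Carlo (MCMC) gives access to a distribution $\pi$ on a space $\mathcal X$ through a transition kernel that leaves $\pi$ invariant. Usually a whole family $\{P_\theta,\theta\in\Theta\}$ of such kernels is available, and an adaptive algorithm revises $\theta$ in the light of the states already visited, as in Haario et al. (2001). Averages and marginal laws of these algorithms are by now well understood (see e.g. Andrieu and Moulines (2006), Laitinen and Vihola (2024)), including when adaptation is made increasingly rare (Chimisov et al. (2018), Hofstadler and Rudolf (2026)).

Andrieu and Atchadé (2005) proposed to ask for much more. Their *quasi-perfect* sampler makes $a_n$ steps of the current kernel to produce its $n$-th output. If the kernels converge at geometric rate $\rho$ and $\sum\rho^{a_n}<\infty$, the whole output sequence can be coupled to agree eventually with an i.i.d. sequence. The price is order $n\log n$ steps for $n$ outputs. The same logarithmic gap appears whenever a geometrically mixing sequence is replaced by an independent one through the coupling of Berbee (1979) or the blocking method of Yu (1994). Perfect samplers can avoid it, but they rely on a finite state space or on more than a trajectory of the chain (Asmussen et al. (1992), Propp and Wilson (1996), Göbel et al. (2024)).

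Is the logarithm necessary? It is, if the gaps do not depend on the states and the states are reported in the order in which they were generated. But this order is of no use to someone who wants an i.i.d. sample, and it is what makes the dependence easy to detect. We therefore let the sampler shuffle its output within blocks of geometrically growing length. For kernels with densities that contract by a factor $\lambda$ in $L^2(\pi)$, we obtain a sharp threshold (Theorem 2.3), of which the following are special cases.

| Adaptation | Critical value of $a_n\log(1/\lambda)$ |
|---|---|
| Arbitrary | $\frac12\log n$ |
| Steps $O(n^{-1/2})$, no convergence assumed | $\log\log n$ |
| Steps $O(n^{-1/2})$, convergence at rate $(\log n)^{-1/2}$ | $\frac12\log\log n$ |

The last line is optimal among all rules that select and reorder states without looking at them (Theorem 3.1). Its order is optimal even among rules that do look (Theorem 3.2). Metropolis kernels have no density, and we determine their threshold separately (Theorem 4.1).

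Reordering data to weaken correlations is a familiar device, for instance in experience replay (Lin (1992)). The closest mathematical work we know is that of Tang and Polyanskiy (2023) and Han and Niles-Weed (2024). They bound the distance between $N$ randomly permuted *independent* variables and an i.i.d. sample, uniformly in $N$. Our variables are neither independent nor Markov. Our basic inequality (Theorem 2.1) contains a factor $\sqrt{\log N}$, which is caused by feedback and cannot be removed. It accounts for the difference between the last two lines of the table.

The proof combines Lindeberg's replacement method, as used for martingales by Bolthausen (1982), with the Poisson equation technique of Andrieu and Moulines (2006) and an induction on the $\chi^2$ distance. The matching counterexample borrows the idea of perturbing a variance at many separated scales from the singular parabolic measures of Fabes and Kenig (1981). The category argument in Theorem 3.2 is in the spirit of Dembo and Peres (1994).

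Section 2 presents the sampler and the main results. Section 3 contains the lower bounds for general subsampling rules, and Section 4 treats the adaptive Metropolis algorithm. The longer proofs are collected in Section 5.

## 2 Statement and discussion of the results

Throughout, $\mathcal X$ is Polish, $\Theta$ is a bounded subset of a normed space, kernels are jointly measurable, and the underlying probability space is standard. We write $\Pi(x,\cdot)=\pi$, $\mathbb T=\pi^{\otimes\mathbb N}$ and $\|\mu-\nu\|_{TV}=\sup_A|\mu(A)-\nu(A)|$. The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2$, with every free variable integrated against $\pi$. The letter $C$ denotes a finite positive constant that may change from line to line.

**Definition 2.1.** *A process $\{Z_n\}$ is quasi-perfect if $\|\mathcal L(Z_n,Z_{n+1},\dots)-\mathbb T\|_{TV}\to0$ as $n\to\infty$.*

By the maximal coupling theorem of Goldstein (1979), this holds if and only if $\{Z_n\}$ can be coupled with an i.i.d. sequence from $\pi$ so that, almost surely, the two agree for all large $n$.

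Fix $V:\mathcal X\to[1,\infty)$ with $v:=\|V\|<\infty$. For $h:\mathcal X^2\to\mathbb R$ put
$$[h]:=\sup_x\frac{\|h(x,\cdot)V(\cdot)\|}{V(x)}.$$
We call $h$ *centred* if $(1+h(x,y))\pi(dy)$ is a Markov kernel with invariant distribution $\pi$. All our upper bounds come from the next inequality.

**Theorem 2.1.** *Let $N\ge2$ and let $X_0=x,X_1,\dots,X_N$ be adapted to a filtration $\{\mathcal F_k\}$ with $\mathcal F_0$ trivial. Suppose that, given $\mathcal F_k$, $X_{k+1}$ has density $1+h_k(X_k,\cdot)$ with respect to $\pi$, where $h_k$ is centred and $\mathcal F_k$-measurable. Suppose that, for some constants $\varepsilon,\gamma,\alpha$ and all $k$,*
$$[h_k]\le\varepsilon,\qquad[h_k-h_{k-1}]\le\gamma,\qquad[h_k-h_0]\le\alpha .$$
*Let $L$ be the density with respect to $\pi^{\otimes N}$ of $(X_{\sigma(1)},\dots,X_{\sigma(N)})$, where $\sigma$ is an independent uniform permutation, and set*
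$$\delta:=\varepsilon+\gamma\sqrt N+\alpha\sqrt{\log N}.$$
*There is $C_0$, depending only on $v$, such that $\delta+\varepsilon\sqrt{\log N}\le1/C_0$ implies*
$$\|L-1\|\le C_0\,\delta\,V(x).\tag{1}$$

*Proof.* See Section 5.1. □

### 2.1 The shuffled sampler

Let $Q_{a,\theta}$, $a\ge1$, be $\pi$-invariant kernels. The main example is $Q_{a,\theta}=P_\theta^a$. Fix $b>1$ and define the blocks $B_m=\{n\in\mathbb N:b^m\le n<b^{m+1}\}$, $m\ge0$. Let $\{a_n\}$ be a nondecreasing sequence of positive integers that is constant on each block.

**Algorithm 2.1.**

**(Initialization)** *Choose $(X_0,\theta_0)$ with $\mathbb EV(X_0)<\infty$.*

**(Iteration)** *Given the past $\mathcal F_{n-1}$, draw $X_n\sim Q_{a_n,\theta_{n-1}}(X_{n-1},\cdot)$. Then choose any $\mathcal F_n$-measurable $\theta_n\in\Theta$.*

**(Output)** *When a block $B_m$ is complete, report its states in an independent, uniformly random order as $Z_n$, $n\in B_m$.*

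The filtration may contain the discarded states and auxiliary randomness. With $Q_{a,\theta}=P_\theta^a$, producing $Z_1,\dots,Z_n$ takes at most $b\,na_n$ steps, and $b$ can be taken as close to $1$ as we wish. We make two assumptions.

**(A1)** $Q_{a,\theta}(x,dy)=(1+h_{a,\theta}(x,y))\pi(dy)$, and for some $\rho\in(0,1)$ and all $a,\theta,\theta'$,
$$[h_{a,\theta}]\le C\rho^a,\qquad[h_{a,\theta}-h_{a,\theta'}]\le C\rho^a|\theta-\theta'|.$$

**(A2)** There are deterministic nonincreasing sequences $\{\gamma_n\}$ and $\{\alpha_n\}$ such that, almost surely, for all large $n$,
$$|\theta_n-\theta_{n-1}|\le\gamma_n,\qquad\sup_{k\ge n}|\theta_k-\theta_n|\le\alpha_n .$$

Neither sequence has to tend to zero. Since $\Theta$ is bounded, every adaptation satisfies (A2) with constant sequences.

**Theorem 2.2.** *Assume (A1-2). The output of Algorithm 2.1 is quasi-perfect if*
$$\sum_{n\ge1}\rho^{2a_n}\left(\frac1n+\gamma_n^2+\frac{\alpha_n^2\log n}{n}\right)<\infty.\tag{2}$$

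*Proof.* See Section 5.2. □

Assumption (A1) holds if the kernels $P_\theta$ have densities, or if one step of a kernel with a density is made before each output.

**Proposition 2.1.** *Let the $P_\theta$ be $\pi$-invariant and let $0<\lambda<\rho<1$. Then (A1) holds in each of the following cases.*

*(i) $Q_{a,\theta}=P_\theta^a$, the operator $P_\theta-\Pi$ has norm at most $\lambda$ on $L^2(\pi)$, and $P_\theta$ has a density $p_\theta$ with $[p_\theta]\le C$ and $[p_\theta-p_{\theta'}]\le C|\theta-\theta'|$.*

*(ii) $Q_{a,\theta}=P_\theta^aG$, where $G$ is $\pi$-invariant with a density $g$ such that $[g]<\infty$, and*
$$|P_\theta^a(x,\cdot)-\pi|(V)\le C\lambda^aV(x),\qquad|P_\theta(x,\cdot)-P_{\theta'}(x,\cdot)|(V)\le C|\theta-\theta'|V(x).$$

*Proof.* (i) Let $P_\theta^*$ be the adjoint of $P_\theta$. Minkowski's inequality gives $\|VP_\theta^*f\|\le v[p_\theta]\|f\|$, and likewise for $P^*_\theta-P^*_{\theta'}$. This settles $a\le2$. For $a\ge3$ write
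$$h_{a,\theta}(x,\cdot)=P_\theta^*\,(P_\theta^*-\Pi)^{a-2}\,p_\theta(x,\cdot).$$
On $L^2(\pi)$ the middle factor has norm at most $\lambda^{a-2}$, and its Lipschitz constant in $\theta$ is at most $Ca\lambda^a$.

(ii) For a signed measure $\mu$, the density $f$ of $\mu G$ satisfies $\|Vf\|\le[g]\,|\mu|(V)$. Apply this to $P_\theta^a(x,\cdot)-\pi$ and to $(P^a_\theta-P^a_{\theta'})(x,\cdot)$, using
$$P_\theta^a-P_{\theta'}^a=\sum_{j=0}^{a-1}(P_\theta^j-\Pi)(P_\theta-P_{\theta'})(P_{\theta'}^{a-1-j}-\Pi).\tag{3}$$
□

The conditions on $P_\theta$ in (ii) follow from the usual simultaneous drift, minorization and Lipschitz assumptions with drift function $V^2$.

### 2.2 The critical gap

For $\kappa,s\ge0$, let $\mathcal A(\kappa,s)$ be the class of adaptations that satisfy (A2) with $\gamma_n=O(n^{-\kappa})$ and $\alpha_n=O((\log n)^{-s})$. Define
$$a_n^*:=\frac1{\log(1/\lambda)}\times\begin{cases}(\tfrac12-\kappa)\log n&\text{if }\kappa<\tfrac12,\\[2pt]\max(1-s,\tfrac12)\,\log\log n&\text{if }\kappa\ge\tfrac12 .\end{cases}$$

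**Theorem 2.3.** *Let $\lambda\in(0,1)$, $Q_{a,\theta}=P_\theta^a$, and suppose that $a_n/a_n^*\to c\in(0,\infty)$.*

*(i) If $c>1$, Algorithm 2.1 is quasi-perfect for every family as in Proposition 2.1(i) and every adaptation in $\mathcal A(\kappa,s)$.*

*(ii) If $c<1$ and $\kappa<1$, it fails to be quasi-perfect for some adaptation in $\mathcal A(\kappa,s)$, already for the family*
$$P_\theta(x,y)=\frac{1+\theta xy}2,\qquad x,y\in\{-1,1\},\quad\theta\in[0,\lambda].\tag{4}$$

*Proof.* For (i), take $\rho>\lambda$ close to $\lambda$, so that $\rho^{a_n}\le\lambda^{c'a_n^*}$ for some $c'>1$ and all large $n$. If $\kappa<1/2$, the terms of (2) are $O(n^{-2\kappa-c'(1-2\kappa)})$. If $\kappa\ge1/2$, they are $O(n^{-1}(\log n)^{-1-(c'-1)\max(2-2s,1)})$. Both are summable. For (ii), see Section 5.3. □

### 2.3 Comments

**Remark 2.1.**

1. For symmetric statistics the shuffle need not be carried out. Theorem 2.2 gives a coupling in which, at the end of every block, the multiset $\{X_1,\dots,X_n\}$ differs from an i.i.d. sample in at most $T$ points, where $T$ is finite and does not depend on $n$.

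2. The rate $\rho$ need not be known. If $\gamma_n=O(n^{-1/2})$, any schedule with $a_n/\log\log n\to\infty$ satisfies (2).

3. Stochastic approximation at its usual rate costs nothing at leading order. Suppose that $|\theta_n-\theta_{n-1}|\le Cn^{-\kappa}$ and $\mathbb E|\theta_n-\theta^*|^2\le Cn^{-\kappa}$, with $\kappa\in(1/2,1]$. If $|\theta_n-\theta^*|>2/j$ for some $n\in[2^j,2^{j+1})$, the error stays above $1/j$ for at least $2^{j\kappa}/(Cj)$ steps. By Markov's inequality this has probability at most $Cj^32^{j(1-2\kappa)}$, which is summable. The adaptation thus belongs to $\mathcal A(\kappa,1)$ and has the same threshold as a fixed kernel.

## 3 Lower bounds for general subsampling rules

We now show that a cleverer choice of states cannot do much better. Let $\{Y_t\}$ be a stationary chain whose kernel $P$ is reversible and positive on $L^2(\pi)$, and suppose that $P-\Pi$ has norm $\lambda\in(0,1)$. A *subsampling rule* is a sequence of distinct random times $T_1,T_2,\dots\ge1$, not necessarily increasing. Its output is $Z_n=Y_{T_n}$.

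### 3.1 Blind rules

A rule is *blind* if $\{T_n\}$ is independent of $\{Y_t\}$. Algorithm 2.1 with a fixed kernel is of this type.

**Theorem 3.1.** *Suppose that a blind rule has a quasi-perfect output. Then, almost surely,*
$$\limsup_{n\to\infty}\frac{T_n}{n\log\log n}\ge\frac1{2\log(1/\lambda)}.\tag{5}$$
*If $\{T_n\}$ is increasing, then (5) holds with $\log n$ in place of $\log\log n$.*

For kernels as in Proposition 2.1(i), Theorem 2.3 shows that the constant in (5) is the best possible. The proof uses a quadratic test.

**Lemma 3.1.** *Let $f$ be bounded with $\pi(f)=0$, and put $R(t)=\langle f,P^{|t|}f\rangle$. Let $W(z)=\sum_{j\ne k}w_{jk}f(z_j)f(z_k)$ be a finite sum with $\sum w_{jk}^2\le1$. If the times $t_j$ are distinct and $\sum w_{jk}R(t_j-t_k)\ge2u>0$, then*
$$\mathbb T(W>u)\le C/u^2,\qquad\mathbb P\big(W(Y_{t_1},Y_{t_2},\dots)\le u\big)\le C/u^2,$$
*where $C$ depends only on $f$ and $\lambda$.*

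*Proof.* The covariance of $f(Y_s)f(Y_t)$ and $f(Y_{s'})f(Y_{t'})$ is $R(s-s')R(t-t')+R(s-t')R(t-s')$ plus a fourth cumulant. Split the four times at their largest gap $\ell$. Making the two groups independent changes each joint moment by at most $C\lambda^\ell$ and makes the cumulant vanish. So the cumulant is $O(\lambda^\ell)$.

The absolute covariances therefore have a sum over $(s',t')$ that is bounded uniformly in $(s,t)$. Hence $W(Y_{t_1},Y_{t_2},\dots)$ has variance at most $C$. Under $\mathbb T$, $W$ has mean zero and variance at most $C$. Apply Chebyshev's inequality. □

*Proof of Theorem 3.1.* If (5) fails, there are $n_1$ and $c<1/(2\log(1/\lambda))$ such that, with positive probability, $T_n\le cn\log\log n$ for all $n\ge n_1$. Condition on such a sequence of times. Choose an integer $K\ge2$ and numbers $c'>cK/(K-1)$ and $\lambda'<\lambda$ with
$$\beta:=c'\log(1/\lambda')<1/2 .$$
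Bounded functions are dense in $L^2(\pi)$, so some bounded $f$ with $\pi(f)=0$ has spectral mass in $[\lambda',\lambda]$. As $P$ is positive, $R(t)\ge(\lambda')^{|t|}/C$ for all $t$.

Let $J_m$ be the set of integers in $(K^{m-1},K^m]$, and let $M$ be large. For $M\le m<2M$, sort the times $T_j$, $j\in J_m$. Their average gap is at most $(cK/(K-1)+o(1))\log M$. So at least $|J_m|/C$ of the gaps are at most $c'\log M$.

Take $w_{jk}=1/(|J_m|\sqrt M)$ for distinct $j,k$ in the same $J_m$, $M\le m<2M$, and $w_{jk}=0$ otherwise. Then $\sum w_{jk}^2\le1$ and
$$\sum w_{jk}R(T_j-T_k)\ge M^{1/2-\beta}/C=:2u_M\to\infty .$$
The event $\{W>u_M\}$ does not depend on the times, and it involves only outputs with index above $K^{M-1}$. By Lemma 3.1 its conditional probability tends to $1$, uniformly over the times considered, while its $\mathbb T$-probability tends to $0$. So the output is not quasi-perfect.

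For increasing times with $T_n\le cn\log n$, use a single $J_m$, with $w_{j,j+1}=|J_m|^{-1/2}$ for $j,j+1\in J_m$. At least $|J_m|/C$ gaps are at most $c'\log K^m$. The mean is then at least $K^{m(1/2-\beta)}/C$, and we conclude in the same way. □

### 3.2 Rules that inspect the chain

Let $\{H_n\}$ be a nondecreasing sequence of integers. A rule has *budget* $\{H_n\}$ if $T_n\le H_n$ and $T_n$ is a measurable function of $Y_1,\dots,Y_{H_n}$ and of an independent random seed. Such a rule may try to learn the dependence and correct it.

Let $\pi$ be uniform on $\mathcal X=\{-1,1\}^{\mathbb N}$. Let $\Lambda$ be the set of nonnegative sequences $\boldsymbol\lambda$ with $\sum\lambda_i\le1/2$, which is complete for the $\ell^1$ distance. Define
$$P_{\boldsymbol\lambda}(x,dy)=\prod_i(1+\lambda_ix_iy_i)\,\pi(dy).$$
These kernels are reversible and positive, with densities in $[1/2,2]$. By Theorem 2.3, one rule with budget $O(n\log\log n)$ is quasi-perfect for all of them.

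**Theorem 3.2.** *For any rule with budget $o(n\log\log n)$, the set of $\boldsymbol\lambda\in\Lambda$ for which its output is quasi-perfect is meagre. In particular, the rule fails for some $\boldsymbol\lambda$.*

*Proof.* Let $\Delta_{n,p}(\boldsymbol\lambda)$ be the total variation distance between the law of $(Z_n,\dots,Z_p)$ and the product law. It is continuous in $\boldsymbol\lambda$, because only $H_p$ states are involved. The set in question lies in the union of the closed sets $F_n=\{\sup_p\Delta_{n,p}\le1/2\}$. We show that each $F_n$ has empty interior.

Fix a finitely supported $\boldsymbol\lambda$ with $\sum\lambda_i<1/2$; such points are dense. Fix a small $\ell>0$. For $i$ beyond the support of $\boldsymbol\lambda$, let $\boldsymbol\lambda^{(i)}$ be obtained by setting the $i$-th entry to $\ell$. Under $\boldsymbol\lambda^{(i)}$, the $i$-th coordinates of the $Y_t$ form the two-state chain (4) with $\theta=\ell$, independent of the other coordinates.

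The proof of Theorem 3.1 provides $p$ and $A\subset\{-1,1\}^{p-n+1}$, not depending on $i$, with two properties. Independent fair signs fall in $A$ with probability at most $1/8$. The two-state chain, read at any distinct deterministic times $t_j\le H_j$, $n\le j\le p$, falls in $A$ with probability at least $7/8$.

Put $T=(T_n,\dots,T_p)$. Let $T^{(i)}$ be its most likely value under $\boldsymbol\lambda$, given the seed and the first $i-1$ coordinates of $Y_1,\dots,Y_{H_p}$. By martingale convergence, $\mathbb P_{\boldsymbol\lambda}(T\ne T^{(i)})\to0$ as $i\to\infty$. The law of these $H_p$ states under $\boldsymbol\lambda^{(i)}$ has density at most $2^{H_p}$ with respect to their law under $\boldsymbol\lambda$. Hence $\mathbb P_{\boldsymbol\lambda^{(i)}}(T\ne T^{(i)})\le1/8$ for large $i$.

Since $T^{(i)}$ is independent of the $i$-th coordinate chain, the $i$-th coordinates of $Z_n,\dots,Z_p$ fall in $A$ with probability at least $3/4$. Thus $\Delta_{n,p}(\boldsymbol\lambda^{(i)})\ge5/8$, although $\boldsymbol\lambda^{(i)}$ is within $\ell$ of $\boldsymbol\lambda$. The last assertion follows from Baire's theorem. □

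Theorem 3.2 settles the order of the cost for such rules. We do not determine their best constant.

## 4 Application to the adaptive Metropolis algorithm

Let $\mathcal X\subset\mathbb R^d$ be compact and convex with nonempty interior, and let $\pi$ have a continuous positive density on $\mathcal X$, also written $\pi$. Let $\Theta$ be a compact convex set of positive definite matrices, and let $\varphi_\theta$ be the $\mathcal N(0,\theta)$ density. The random walk Metropolis kernel is
$$P_\theta(x,dy)=k_\theta(x,y)\pi(dy)+r_\theta(x)\delta_x(dy),\qquad k_\theta(x,y)=\frac{\varphi_\theta(y-x)}{\max(\pi(x),\pi(y))},$$
where $r_\theta(x)$ is the rejection probability. We run Algorithm 2.1 with $Q_{a,\theta}=P_\theta^a$ and assume that, for some deterministic $\theta^*$,
$$|\theta_n-\theta_{n-1}|\le Cn^{-1/2},\qquad\theta_n\to\theta^*\quad\text{a.s.}\tag{6}$$

This covers the update of Haario et al. (2001), in which $\theta_n$ is a multiple of the empirical covariance of $X_0,\dots,X_n$ plus a fixed positive multiple of the identity. Its increments are $O(1/n)$. When $a_n\to\infty$, we have $\mathbb E[f(X_n)|\mathcal F_{n-1}]\to\pi(f)$ for bounded $f$, so convergence follows from the strong law for bounded martingale differences.

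Put $r_*=\max_xr_{\theta^*}(x)\in(0,1)$.

**Theorem 4.1.** *(i) Assume (6) and $a_n\sim c\log n$ with $c>1/\log(1/r_*)$. Then Algorithm 2.1 is quasi-perfect.*

*(ii) Every blind rule that is quasi-perfect for $P_{\theta^*}$ satisfies $\limsup T_n/(n\log n)\ge1/\log(1/r_*)$ almost surely.*

*Proof.* The function $k_\theta$ is symmetric, bounded above and away from zero, and Lipschitz in $\theta$, all uniformly. So for some $\varrho\in(0,1)$ we have $k_\theta\ge1-\varrho$, and hence $r_\theta\le\varrho$ and $\|P_\theta^j(x,\cdot)-\pi\|_{TV}\le\varrho^j$.

(i) We drop $\theta$ from the notation. Decomposing according to the last accepted move gives
$$P^a(x,dy)=r^a(x)\delta_x(dy)+k_a(x,y)\pi(dy),\qquad k_a(x,y)=\sum_{j=0}^{a-1}(P^{a-1-j}k)(x,y)\,r^j(y),$$
where $P$ acts on the first variable of $k$. Since $(\Pi k)(x,y)=1-r(y)$, both marginals of $k_a$ equal $1-r^a$. Therefore
$$\begin{aligned}h(x,y)&:=k_a(x,y)+r^a(x)+r^a(y)-\pi(r^a)-1\\&=r^a(x)-\pi(r^a)+\sum_{j=0}^{a-1}\big((P^{a-1-j}-\Pi)k\big)(x,y)\,r^j(y)\end{aligned}$$
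integrates to zero in each variable. By the second expression and (3), $|h|\le Ca\varrho^a$ and $h$ has Lipschitz constant at most $Ca^2\varrho^a$ in $\theta$.

For large $a$, then, $\tilde Q_{a,\theta}=(1+h)\pi$ is a Markov kernel. For the other values of $a$ set $\tilde Q_{a,\theta}=\Pi$. This family satisfies (A1) with $V=1$, and for large $a$,
$$\|P_\theta^a(x,\cdot)-\tilde Q_{a,\theta}(x,\cdot)\|_{TV}\le2\max_yr_\theta^a(y).\tag{7}$$

Using extra independent randomness, draw $\tilde X_n\sim\tilde Q_{a_n,\theta_{n-1}}(\tilde X_{n-1},\cdot)$, maximally coupled with $X_n$ given the joint past. Here $\{\theta_n\}$ is still the parameter sequence of the original algorithm. The shuffle of $\{\tilde X_n\}$ is quasi-perfect by Theorem 2.2, applied with $\gamma_n=Cn^{-1/2}$ and constant $\alpha_n$.

By (6) and (7), the conditional probabilities of the events $\{X_{n-1}=\tilde X_{n-1},\,X_n\ne\tilde X_n\}$ are almost surely summable, so only finitely many of them occur. Both conditional laws tend to $\pi$ uniformly, so $X_n=\tilde X_n$ infinitely often. The two sequences therefore agree eventually. So do their shuffles, if the same permutations are used.

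(ii) Suppose that with positive probability $T_n\le cn\log n$ for all large $n$, where $c\log(1/r_*)<1$. Condition on such times. Choose an integer $K\ge 2$, $c'>cK/(K-1)$ and $r'<r_*$ with $\beta:=c'\log(1/r')<1$. As in Theorem 3.1, the sorted times $T_j$, $j\in J_m$, have at least $K^m/C$ gaps $[t,t']$ of length at most $c'\log K^m$. Keeping every other one makes them disjoint.

For each such gap, given the chain up to time $t-1$, the probability that $Y_t=Y_{t'}$ is at least $(1-\varrho)\,\pi(r_{\theta^*}>r')\,K^{-m\beta}$. Hence the outputs indexed by $J_m$ contain a tie with probability tending to $1$. An i.i.d. sample from $\pi$ has no ties. □

**Remark 4.1.**

1. The kernel $k_\theta$ is the product of the positive definite kernels $\varphi_\theta(y-x)$ and $\min(1/\pi(x),1/\pi(y))$, so $P_\theta$ is positive. By Theorem 3.1, a blind rule that keeps the order also needs the constant $1/(2\log(1/\lambda))$. For $r_*=0.9$ and $\lambda=0.999$, shuffling lowers the asymptotic gap from about $500\log n$ to about $9.5\log n$.

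2. The remaining logarithm is due to ties alone. If $\mathcal X$ is a box, a systematic Gibbs sweep has a bounded density. By Proposition 2.1(ii), one sweep before each output makes the algorithm quasi-perfect with $a_n=O(\log\log n)$.

## 5 Proofs

### 5.1 Proof of Theorem 2.1

We may take $C_0\ge2$, so that $\varepsilon\le1/2$ and $\varepsilon\sqrt{\log N}\le1$. Write $X_{1:k}=(X_1,\dots,X_k)$ and define
$$\chi_k:=\sup\big\{|\mathbb E\phi(X_{1:k})-\pi^{\otimes k}(\phi)|:\ \phi\text{ bounded and symmetric},\ \|\phi\|\le1\big\}.$$
Then $\chi_0=0$, and $\chi_N=\|L-1\|$ by duality. We show by induction that $\chi_n\le C_0\delta V(x)$ for $n\le N$. Fix $n\ge1$ and put $\chi=\max_{k<n}\chi_k$.

*Step 1: change of measure.* Let $\Gamma=V(x)+2v(1+\chi)$. For $k<n$ and bounded symmetric $\psi\ge0$, we claim that
$$\mathbb E[V(X_k)\psi(X_{1:k})]\le\Gamma\|\psi\|.\tag{8}$$
This is clear for $k=0$. For $k\ge1$, the Cauchy–Schwarz inequality gives
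$$\mathbb E[V(X_k)\psi(X_{1:k})\mid\mathcal F_{k-1}]\le\big(v+\varepsilon V(X_{k-1})\big)\,\|\psi(X_{1:k-1},\cdot)\| .$$
The last factor is a symmetric function of $X_{1:k-1}$ with the same norm as $\psi$. By induction on $k$, the expectation is at most $(v(1+\chi)+\varepsilon\Gamma)\|\psi\|\le\Gamma\|\psi\|$.

*Step 2: differences of a symmetric function.* Let $\phi$ be a bounded symmetric function of $n$ variables with $\|\phi\|\le1$. Let $u_k(x_{1:k})$ be its integral over the last $n-k$ variables, and set
$$d_k(x_{1:k};y)=u_{k+1}(x_{1:k},y)-u_k(x_{1:k}),\qquad k\le n-1,$$
$$e_k(x_{1:k};z,y)=d_{k+1}(x_{1:k},z;y)-d_k(x_{1:k};y),\qquad k\le n-2 .$$
These functions are symmetric in $x_{1:k}$. Under the product measure the $d_k$ are martingale differences, so $\sum\|d_k\|^2\le1$. By the symmetry of $\phi$, $e_k$ integrates to zero in $z$, so $\|d_{k+1}\|^2=\|d_k\|^2+\|e_k\|^2$. Therefore
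$$\sum_{k=0}^{n-2}(n-1-k)\|e_k\|^2\le1 .$$
Integrating $e_k$ over $x_{1:k}$ gives $e_0$, so $\|e_0\|\le\|e_k\|$. Together with Cauchy–Schwarz, these facts yield
$$\sum_k\|d_k\|\le\sqrt N,\qquad\sum_k\|e_k\|\le\sqrt{2\log N},\qquad(n-1)\|e_0\|\le\sqrt2 .\tag{9}$$

*Step 3: the Poisson equation.* Write $h*h'(x,y)=\int h(x,z)h'(z,y)\pi(dz)$. Minkowski's inequality gives $[h*h']\le[h][h']$. Hence $g_k:=\sum_{j\ge1}h_k^{*j}$ satisfies
$$[g_k]\le2\varepsilon,\qquad[g_k-h_k]\le\varepsilon,\qquad[g_k-g_l]\le4[h_k-h_l].$$
Moreover $g_k=h_k+h_k*g_k$, and $\int g_k(z,\cdot)\pi(dz)=0$ by invariance of $\pi$. So for a bounded $\mathcal F_k$-measurable function $f$ with $\pi(f)=0$,
$$\mathbb E\big[f(X_{k+1})+\langle g_k(X_{k+1},\cdot),f\rangle\,\big|\,\mathcal F_k\big]=\langle g_k(X_k,\cdot),f\rangle.\tag{10}$$

Put $D_k=d_k(X_{1:k};\cdot)$ and $E_k=e_k(X_{1:k};\cdot,\cdot)$, and for $k\le n-1$ define
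$$M_k=u_k(X_{1:k})+\langle g_k(X_k,\cdot),D_k\rangle .$$
We have $\mathbb E[\phi(X_{1:n})|\mathcal F_{n-1}]=u_{n-1}(X_{1:n-1})+\langle h_{n-1}(X_{n-1},\cdot),D_{n-1}\rangle$. Using (8),
$$|M_0-\pi^{\otimes n}(\phi)|+|\mathbb E\phi(X_{1:n})-\mathbb EM_{n-1}|\le3\varepsilon\Gamma.\tag{11}$$
Since $D_{k+1}=D_k+E_k(X_{k+1},\cdot)$, identity (10) with $f=D_k$ gives, for $k\le n-2$,
$$\begin{aligned}\mathbb E[M_{k+1}-M_k]={}&\mathbb E\big\langle(g_{k+1}-g_k)(X_{k+1},\cdot),D_{k+1}\big\rangle\\&+\mathbb E\iint\big(1+h_k(X_k,z)\big)g_k(z,y)E_k(z,y)\,\pi(dz)\pi(dy).\end{aligned}\tag{12}$$

*Step 4: estimates.* By (8), the first term of (12) has modulus at most $4\gamma\Gamma\|d_{k+1}\|$. In the second term, write
$$(1+h_k(X_k,z))\,g_k(z,y)=g_0(z,y)+\big\{(g_k-g_0)(z,y)+h_k(X_k,z)g_k(z,y)\big\}.$$
The expression in braces has $L^2(\pi\otimes\pi)$ norm at most $4v\alpha+2\varepsilon^2V(X_k)$. By (8), it contributes at most $(4v\alpha+2\varepsilon^2)\Gamma\|e_k\|$.

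The contribution of $g_0$ is $\mathbb E\psi_k(X_{1:k})$, where $\psi_k(x_{1:k})=\langle g_0,e_k(x_{1:k};\cdot,\cdot)\rangle$. This function is deterministic, bounded and symmetric. Its norm is at most $2\varepsilon v\|e_k\|$, and its mean under $\pi^{\otimes k}$ is $\langle g_0,e_0\rangle$. By the definition of $\chi$,
$$|\mathbb E\psi_k(X_{1:k})|\le2\varepsilon v\big(\|e_0\|+\chi\|e_k\|\big).$$

Summing (12) over $k$ and using (9) and (11), we obtain
$$\chi_n\le\Gamma\Big(3\varepsilon+4\gamma\sqrt N+(4v\alpha+2\varepsilon^2)\sqrt{2\log N}\Big)+2\sqrt2\,\varepsilon v\big(1+\chi\sqrt{\log N}\big).$$
Now $\Gamma\le(1+2v)V(x)+2v\chi$ and $\varepsilon^2\sqrt{\log N}\le\varepsilon$. So for a suitable $C_0=C_0(v)$,
$$\chi_n\le\frac{C_0}2\Big(\delta V(x)+\big(\delta+\varepsilon\sqrt{\log N}\big)\chi\Big)\le\frac{C_0}2\,\delta V(x)+\frac\chi2 .$$
This closes the induction. □

### 5.2 Proof of Theorem 2.2

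Condition (2) forces $a_n\to\infty$. By (A1) and Cauchy–Schwarz,
$$\mathbb EV(X_n)\le v+C\rho^{a_n}\mathbb EV(X_{n-1}),\qquad\mathbb EV^2(X_n)\le v^2+Cv\rho^{a_n}\mathbb EV(X_{n-1}).$$
Hence $\sup_{n\ge1}\mathbb EV^2(X_n)$ is finite, with a bound that does not depend on the adaptation.

For large $m$, let $N_m=|B_m|$ and $n_m=\min B_m-1$. Let $\varepsilon_m=C\rho^a$ be the bound in (A1) for the gap $a$ used on $B_m$, and put
$$\delta_m=\varepsilon_m\big(1+\gamma_{n_m}\sqrt{N_m}+\alpha_{n_m}\sqrt{\log N_m}\big).$$
By monotonicity, $\delta_m^2$ is at most $C$ times the sum of the terms of (2) over $B_{m-1}$. Thus $\sum\delta_m^2<\infty$. Since $\varepsilon_m^2$ is nonincreasing and summable, $m\varepsilon_m^2\to0$, and so $\varepsilon_m\sqrt{\log N_m}\to0$.

Fix a large $M$ and modify the algorithm as follows. At the first time after $n_M$ at which the new parameter would violate an inequality of (A2) with index $n\ge n_M$, keep the previous parameter forever. This changes the law of the process by some $\eta_M$ in total variation, and $\eta_M\to0$ by (A2).

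For the modified process, Theorem 2.1 applies to each block $B_m$, $m\ge M$, conditionally on $\mathcal F_{n_m}$. Relative entropy is bounded by the $\chi^2$ divergence. So the conditional law of the shuffled block has relative entropy at most $C_0^2\delta_m^2V^2(X_{n_m})$ with respect to $\pi^{\otimes N_m}$.

The law of this block given the earlier output is a mixture of these conditional laws. By convexity and the chain rule, the law of the whole output after time $n_M$ has relative entropy at most $C\sum_{m\ge M}\delta_m^2$ with respect to $\mathbb T$. Pinsker's inequality then gives, for the original process,
$$\|\mathcal L(Z_{n_M+1},Z_{n_M+2},\dots)-\mathbb T\|_{TV}\le\eta_M+C\Big(\sum_{m\ge M}\delta_m^2\Big)^{1/2}\longrightarrow0 .$$
The distance in Definition 2.1 is nonincreasing in $n$, so the proof is complete. □

### 5.3 Proof of Theorem 2.3(ii)

We use the family (4), for which $P_\theta^a=P_{\theta^a}$, and start from $\pi$. Within a block $B_m$ with $m$ large, write $N=|B_m|$, let $a$ be the gap, and put $\varepsilon=\lambda^a$. Relabel the states of the block as $X_1,\dots,X_N$ and let $S_k=X_1+\dots+X_k$. The shuffle leaves $S_N$ unchanged. On the early blocks we keep $\theta=\lambda$. There are three cases, one for each term of (2).

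**Case 1: $\kappa\ge1/2$ and $s\ge1/2$.** Keep $\theta=\lambda$ throughout. Apply Lemma 3.1, conditionally on the permutations, with $f(x)=x$ and $w_{jk}=1/(|B_m|\sqrt M)$ for distinct $j,k\in B_m$, $M\le m<2M$. Each block contains $|B_m|-1$ pairs with covariance $\varepsilon=M^{-c/2+o(1)}$, and all covariances are nonnegative. The mean is therefore at least $M^{(1-c)/2+o(1)}\to\infty$, and the output is not quasi-perfect.

**Case 2: $\kappa<1/2$.** Let $\eta=N^{-\kappa}m^{-s}$ and $\theta_{k-1}=\lambda(1-\eta\mathbf 1\{X_{k-1}=-1\})$. This adaptation is in $\mathcal A(\kappa,s)$. We have $\mathbb E[X_k|\mathcal F_{k-1}]=\beta+\ell X_{k-1}$, with constants $\beta\ge\varepsilon\eta/2$ and $0\le\ell\le\varepsilon$. Summing over $k$,
$$(1-\ell)S_N=N\beta+O_{\mathbb P}(\sqrt N).$$
Since $\sqrt N\beta\ge N^{(1-c)(1/2-\kappa)+o(1)}$, we get $S_N/\sqrt N\to\infty$ in probability. This does not happen under $\mathbb T$.

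**Case 3: $1/2\le\kappa<1$ and $s<1/2$.** Here $\varepsilon=m^{-c(1-s)+o(1)}$. Replacing $\lambda$ by a smaller element of $\Theta$ if necessary, we may assume that $\varepsilon=m^{-u+o(1)}$ with $1/2<u<1-s$. The adaptation will leave a faint ripple in the law of $S_N$ at each of order $\log N$ frequencies.

*The adaptation.* Fix $\kappa'\in(\kappa,1)$, a nonzero Lipschitz function $\psi:\mathbb R\to[0,1]$ that vanishes outside $[1/4,1/2]$, and an integer $K\ge5$ to be chosen below. Let $\mathcal T_m$ be the set of powers of $K^2$ in $[N^\kappa,N^{\kappa'}]$. Its size is of order $m$. Set
$$\omega_k=\sum_{t\in\mathcal T_m}\psi\Big(\frac{k-N+t}t\Big)\,\frac{1+\cos(S_{N-t}/\sqrt t)}2,\qquad\theta_{k-1}=\lambda\Big(1-\frac{\omega_k}{m\varepsilon}\Big)^{1/a}.$$
The term indexed by $t$ is known at time $N-t$ and vanishes outside the window $I_t=(N-3t/4,\,N-t/2)$. The windows are disjoint, so $0\le\omega_k\le1$ and $|\omega_{k+1}-\omega_k|\le CN^{-\kappa}$. Also $1/(m\varepsilon)=o(m^{-s})$. The adaptation is therefore in $\mathcal A(\kappa,s)$, and
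$$\mathbb E[X_k|\mathcal F_{k-1}]=\ell_kX_{k-1},\qquad\ell_k:=\varepsilon-\omega_k/m\in[0,\varepsilon].$$

Theorem 2.1 applies with $V=1$, $\gamma=CN^{-\kappa}/m$ and $\alpha=1/m$. Given the past, the shuffled block and its shuffled initial segments thus satisfy
$$\|L-1\|^2\le C/m.\tag{13}$$

*One frequency.* We claim that, for $K$ large enough, all large $m$ and all $t\in\mathcal T_m$,
$$\mathbb E\cos(S_N/\sqrt t)\ge\frac1{Cm}.\tag{14}$$
Put $\xi=t^{-1/2}$ and $U_k=e^{i\xi S_k}$. All $o(1)$ terms below are uniform in $t$ as $m\to\infty$. We have
$$\begin{aligned}\mathbb E[U_k|\mathcal F_{k-1}]&=U_{k-1}(\cos\xi+i\ell_kX_{k-1}\sin\xi),\\ \mathbb E[X_kU_k|\mathcal F_{k-1}]&=U_{k-1}(i\sin\xi+\ell_kX_{k-1}\cos\xi).\end{aligned}\tag{15}$$
By the intermediate value theorem, some $z\in[0,2\varepsilon\xi]$ satisfies
$$\varepsilon(\sin\xi+z\cos\xi)=z\mu,\qquad\text{where }\mu:=\cos\xi-z\sin\xi=1-(\tfrac12+o(1))\xi^2 .$$
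Let $y_k=\mathbb E[U_k(1+izX_k)]$. By (15), $y_k-\mu y_{k-1}=-\frac im(\sin\xi+z\cos\xi)\,\mathbb E[\omega_kX_{k-1}U_{k-1}]$. Hence
$$y_N=\mu^Ny_0-\frac im(\sin\xi+z\cos\xi)\sum_{k=1}^N\mu^{N-k}\,\mathbb E[\omega_kX_{k-1}U_{k-1}].\tag{16}$$

Consider the window $I_{t'}$. For $N-t'\le j\le N-t'/2$, let $p_j$ and $q_j$ be the conditional expectations of $U_j$ and $X_jU_j$ given $\mathcal F_{N-t'}$. The $\ell_j$ in this range are known at time $N-t'$, so (15) gives
$$p_j=p_{j-1}\cos\xi+i\ell_jq_{j-1}\sin\xi,\qquad q_j=ip_{j-1}\sin\xi+\ell_jq_{j-1}\cos\xi .$$
It follows that $|q_j|\le2\xi+2^{-(j-N+t')}$. For $k\in I_{t'}$ we therefore have $|q_{k-1}|\le3\xi$ and $q_{k-1}=i\xi(p_{k-2}+o(1))$.

The windows with $t'\ne t$ thus contribute to (16) at most
$$\frac6m\sum_{j\in\mathbb Z\setminus\{0\}}K^{2j}e^{-K^{2j}/5}\tag{17}$$
in modulus. The sum tends to $0$ as $K\to\infty$.

For $t'=t$, the recursion for $p_j$ and the bound on $q_j$ give $p_{k-2}=e^{-(k-N+t)/(2t)}U_{N-t}+o(1)$ for $k\in I_t$. By (13), $\mathbb EU_{N-t}$ and $\mathbb EU_{N-t}^2$ are within $o(1)$ of their values for independent signs, which are $o(1)$. Hence
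$$\mathbb E\Big[\frac{1+\cos(\xi S_{N-t})}2\,U_{N-t}\Big]=\frac14+o(1).$$
Since $\mu^{N-k}=e^{-(N-k)/(2t)}+o(1)$ on $I_t$, this window contributes $m^{-1}\big(\tfrac14e^{-1/2}\int\psi+o(1)\big)$ to (16). Fix $K$ so that (17) is less than half of this. Finally, $|\mu^Ny_0|$ and $|y_N-\mathbb EU_N|\le z$ are both $o(1/m)$. This proves (14).

*The test.* Let $S^{(m)}$ be the sum of the states in $B_m$, and put
$$W=\frac1M\sum_{m=M}^{2M-1}\sum_{t\in\mathcal T_m}\cos\big(S^{(m)}/\sqrt t\big).$$
By (14), $\mathbb EW\ge1/C$, whereas $\mathbb T(W)\to0$.

To bound $\mathbb T(W^4)$, expand each product of four cosines into exponentials. Each resulting term has expectation $\prod_m(\cos\zeta_m)^{|B_m|}$, where $\zeta_m$ is a signed sum of at most four frequencies of block $m$. If $\zeta_m\neq0$, it is an integer multiple of the smallest frequency and $|\zeta_m|\le1$, so the product is at most $\exp(-|B_m|^{1-\kappa'}/2)$. Since $K\ge5$, all the $\zeta_m$ vanish only if the four indices $(m,t)$ are equal in pairs. There are $O(M^4)$ such choices, so $\mathbb T(W^4)\le C$.

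Let $L_M$ be the joint density of the shuffled blocks $B_M,\dots,B_{2M-1}$. The conditional density of each block given the earlier ones is a mixture of densities satisfying (13). Integrating one block at a time gives $\|L_M\|^2\le\prod_{m=M}^{2M-1}(1+C/m)\le C$. By Hölder's inequality, for large $M$,
$$\frac1C\le\mathbb T\big((L_M-1)W\big)\le\big(\mathbb T|L_M-1|\big)^{1/2}\,\|L_M-1\|^{1/2}\,\mathbb T(W^4)^{1/4}.$$
So $\mathbb T|L_M-1|$ stays bounded away from zero, and the output is not quasi-perfect. □

**Remark 5.1.** In a single block of Case 3, testing against $m^{-1/2}\sum_t\cos(S_N/\sqrt t)$ gives $\|L-1\|\ge\alpha\sqrt{\log N}/C$, while $\varepsilon+\gamma\sqrt N=o(\alpha\sqrt{\log N})$. The factor $\sqrt{\log N}$ in (1) is therefore sharp.
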